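\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand\x{\mathbf{x}}
\newcommand\y{\mathbf{y}}
\newcommand\z{\mathbf{z}}
\newcommand\e{\mathbf{e}}
\newcommand\g{\mathbf{g}}
\newcommand\q{\mathbf{q}}
\newcommand\uu{\mathbf{u}}
\newcommand\vv{\mathbf{v}}
\newcommand\w{\mathbf{w}}
\newcommand\bb{\mathbf{b}}
\newcommand\A{\mathbf{A}}
\newcommand\HH{\mathbf{H}}
\newcommand\U{\mathbf{U}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\RR{\mathbb{R}}
\newcommand\NN{\mathcal{N}}

\title{Stochastic Saddle Search from Distant Initial Points\\ with Optimal Complexity}
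\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saddle points govern the transitions on an energy landscape, and they often have to be located from noisy forces. The high-probability convergence theorem of Shi, Zhang and Du for stochastic saddle search is local, requires a stochastic Hessian, and does not count the work of its inner eigenvector search. We give an algorithm that uses only stochastic gradients of variance at most $\sigma^2$ and converges from every initial point that the Newton flow carries to the target saddle point. Its mean squared gradient is eventually $O(\sigma^2/n)$, where $n$ counts all gradient samples and the constant is absolute. We also determine, up to absolute constants, the expected number of samples needed to reach the target, as a function of the accuracy, the failure probability, the noise level, the condition number and the length of the Newton path. The upper bound is independent of the dimension and the index, and the lower bound holds for all randomized algorithms. In particular, staying on the correct branch of a path of scaled length $T$ with probability $1-p$ has a cost proportional to $T\log(T/p)$, already for index-1 saddle points in the plane.
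\end{abstract}

\section{Introduction}\label{sec:intro}
The local minima of an energy landscape are the states in which a system can rest, and its saddle points determine how the system moves between them. Critical nuclei, chemical transition states and unstable defect patterns are all computed as saddle points; see \cite{review} for a review.

Gradient descent is repelled by a saddle point, so other dynamics are needed. The dimer method \cite{dimer}, the gentlest ascent dynamics \cite{gad} and the high-index saddle dynamics \cite{hisd} estimate the unstable eigenvectors of the Hessian and reverse the force along them. With exact derivatives, their local convergence is well understood \cite{luo,stability,morsebott}, while far from the saddle point they can cycle \cite{levitt}. An older approach follows the Newton flow, which is attracted to nondegenerate critical points of every index \cite{branin,allgower}.

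When the energy is a statistical average or a sum over a large data set, only noisy derivatives are affordable. For this setting, Shi, Zhang and Du \cite{SZD} combined a reflected stochastic gradient step with an inner stochastic eigenvector search. Their main result \cite[Theorem~4.20]{SZD} states that, from a sufficiently close initial point, the iterates converge with high probability, with mean squared error $O(1/n)$ after $n$ outer iterations. The inner search needs a bounded stochastic Hessian, its tolerance depends on the gaps between the negative eigenvalues, and its cost is shown only to be finite. The nested scheme was later adapted to function evaluations \cite{DSZZ}, and a stochastic dimer method was shown to converge under a local stability hypothesis \cite{YW}. These results leave open how many samples it takes to reach a given saddle point with a given confidence, especially from a distant initial point.

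We answer this question for every initial point that is joined to the target by a nondegenerate Newton path. Suppose that the Hessian eigenvalues along the path have moduli in $[\mu,\kappa\mu]$, that the Hessian varies by a small fraction of $\mu$ over the distance $R$, and that the path has length at most $TR$. For $\kappa$ above an absolute constant, we prove that the optimal expected number of stochastic gradients for reaching the target within distance $\epsilon$, with probability $1-p$, is of order
\begin{equation}\label{eq:rate}
\NN_*(\epsilon,p)=\kappa\Big(T+\log\frac R\epsilon\Big)
+\frac{T\log(T/p)}{\log(1+\mu^2R^2/\sigma^2)}
+\frac{\log(1/p)}{\log(1+\mu^2\epsilon^2/\sigma^2)} .
\end{equation}
The algorithm that attains this bound uses neither Hessians nor eigenvectors. The hypotheses of \cite[Theorem~4.20]{SZD} imply ours with $T$ an absolute constant.

Several ingredients have a history. Our basic step is a nonlinear version of the staggered scheme for the Schr\"odinger equation \cite{visscher}, whose quadratic invariant also appears in alternating descent-ascent \cite{bailey}. Restarted averaging is optimal for stochastic bilinear games \cite{li,du}, which essentially settles the mean square rate for quadratic energies, and restarted Hamiltonian dynamics has been used for convex minimization \cite{wang}. Ruppert \cite{ruppert} obtained asymptotic rates for stochastic root finding by estimating the whole Jacobian. Path-length bounds for exact homotopy methods appear in \cite{shub,lee}, and our count of accepted and rejected steps follows the analysis of stochastic line searches \cite{cartis,jin}. Sources for the lower-bound techniques are given in Section~\ref{sec:lower}. The contribution here is the nonlocal, dimension-free guarantee under noise, together with matching bounds in all the parameters of \eqref{eq:rate}.

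Section~\ref{sec:path} states the assumptions and relates them to those of \cite{SZD}. Section~\ref{sec:near} treats a nearby initial point. Section~\ref{sec:far} treats a distant one and proves the convergence theorem. Section~\ref{sec:lower} constructs the landscapes that give the lower bound, and Section~\ref{sec:conclusion} discusses the scope of the results. Three proofs are deferred to the appendix.

\section{Saddle point and Newton path}\label{sec:path}
Let $f\in C^2(\RR^d)$. A critical point $\x^*$ with nonsingular Hessian has index $k$ if $\nabla^2f(\x^*)$ has $k$ negative eigenvalues. We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants unless stated otherwise. Our only access to $f$ is the oracle of \cite[Assumption~3.4]{SZD}.

\begin{assumption}[Unbiased gradient]\label{as:noise}
A call at $\x$ returns $\nabla f(\x;\omega)$ with a fresh independent $\omega$. For some $\sigma>0$ and all $\x$, we have $\E\nabla f(\x;\omega)=\nabla f(\x)$ and $\E\|\nabla f(\x;\omega)-\nabla f(\x)\|^2\le\sigma^2$.
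\end{assumption}

Along the Newton flow $\dot\x=-\nabla^2f(\x)^{-1}\nabla f(\x)$ from $\x_0$, the gradient equals $e^{-t}\nabla f(\x_0)$. With $s=1-e^{-t}$, a trajectory that converges to $\x^*$ becomes a \emph{Newton path}
\begin{equation}\label{eq:path}
\gamma:[0,1]\to\RR^d,\qquad \gamma(0)=\x_0,\quad\gamma(1)=\x^*,\quad\nabla f(\gamma(s))=(1-s)\nabla f(\x_0).
\end{equation}
We call $\x^*$ the target. Put $\HH_s=\nabla^2f(\gamma(s))$ and fix $\eta=10^{-3}$.

\begin{assumption}[Regular Newton path]\label{as:path}
There are constants $0<\mu\le L$ and $0<R\le\ell$, and a $C^1$ path \eqref{eq:path} of length at most $\ell$, such that for every $s$ the eigenvalues of $\HH_s$ have moduli in $[\mu,L]$ and
\[
\|\nabla^2f(\x)-\HH_s\|\le\eta\mu\qquad\text{for all }\x\in B_s:=\{\x:\|\x-\gamma(s)\|\le R\}.
\]
\end{assumption}

The algorithms are given $\x_0$ and the constants $\mu,L,R,\ell,\sigma$, but not the path or the index. Throughout,
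\[
\kappa=L/\mu,\qquad T=\ell/R,\qquad r=R/200,\qquad\Lambda(a)=\log(1+\mu^2a^2/\sigma^2).
\]
We will use that $\sigma^2/(\mu a)^2\le1/\Lambda(a)$ and that $\Lambda(ta)\le t^2\Lambda(a)$ for $t\ge1$.

\begin{proposition}[Admissible initial points]\label{prop:basin}
Assumption~\ref{as:path} holds in each of the following cases.
\begin{enumerate}
\item[(a)] On the ball of radius $\delta$ about a critical point $\x^*$, the Hessian is $M$-Lipschitz with eigenvalue moduli in $[\mu,L]$, and $\|\x_0-\x^*\|\le\frac34\rho$, where $\rho=\min(\delta,\mu/M)$. One can take $R=\eta\rho$ and $\ell=3\rho$.
\item[(b)] The same Hessian bounds hold on $\RR^d$, and $\x_0$ is arbitrary. One can take $R=\eta\mu/M$ and $\ell=\max(R,\|\nabla f(\x_0)\|/\mu)$.
\item[(c)] The Newton flow from $\x_0$ converges to a nondegenerate critical point. The constants then depend on the trajectory.
\end{enumerate}
\end{proposition}
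\begin{proof}
See the appendix.
\end{proof}

\begin{remark}\label{rem:contains}
The Hessian condition in (a) follows from \cite[Assumption~4.1]{SZD}, and the set $U_0$ of initial points allowed in \cite[Theorem~4.20]{SZD} is a ball about $\x^*$ of radius at most $\rho/\sqrt2$. That setting is therefore covered, with $T=3000$. In (b), the Hessian need not stay within $\mu$ of a fixed matrix, as it must in the global results \cite[Propositions~4.6 and~4.14]{SZD}.
\end{remark}

Let $v(s)=\|\gamma'(s)\|=\|\HH_s^{-1}\nabla f(\x_0)\|$ be the speed of the path.

\begin{lemma}\label{lem:geom}
Under Assumption~\ref{as:path}, the following hold.
\begin{enumerate}
\item[(i)] For $\x,\y\in B_s$, we have $\|\nabla f(\x)-\nabla f(\y)-\HH_s(\x-\y)\|\le\eta\mu\|\x-\y\|$ and
\[
(1-\eta)\|\x-\y\|\le\|\HH_s^{-1}(\nabla f(\x)-\nabla f(\y))\|\le(1+\eta)\|\x-\y\|.
\]
In particular, $\|\nabla f(\x)-\nabla f(\y)\|\ge(1-\eta)\mu\|\x-\y\|$.
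\item[(ii)] If $\gamma(s')\in B_s$, then $v(s)/(1+\eta)\le v(s')\le(1+\eta)v(s)$.
\item[(iii)] If $s\le s'$ and $(s'-s)v(s)\le\frac34R$, then $\gamma(s')\in B_s$ and
\[
\frac{(s'-s)v(s)}{1+\eta}\le\|\gamma(s')-\gamma(s)\|\le\frac{(s'-s)v(s)}{1-\eta}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), integrate the Hessian along the segment from $\y$ to $\x$. Part (ii) follows from $\HH_{s'}^{-1}=\HH_s^{-1}+\HH_{s'}^{-1}(\HH_s-\HH_{s'})\HH_s^{-1}$ and symmetry in $s,s'$. For (iii), part (i) gives the displayed bounds at any $t\in[s,s']$ with $\gamma(t)\in B_s$. The upper bound is less than $R$, so the path cannot reach the boundary of $B_s$ during $[s,s']$.
\end{proof}

\section{Saddle search with a nearby initial point}\label{sec:near}
We begin with the task of improving a rough approximation of $\gamma(s)$. This point is a zero of the residual
\[
\g_s(\x)=\nabla f(\x)-(1-s)\nabla f(\x_0).
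\]
Two independent calls, at $\x$ and at $\x_0$, give an unbiased sample $\g_s(\x;\omega)$ with variance at most $2\sigma^2$.

Consider the Hamiltonian system $\dot\uu=\g_s(\vv)$, $\dot\vv=-\g_s(\uu)$. Its linearization at $\uu=\vv=\gamma(s)$ has eigenvalues $\pm\mathrm i\lambda$, where $\lambda$ ranges over the eigenvalues of $\HH_s$. Stable and unstable modes alike rotate about $\gamma(s)$, so a time average damps them without our having to tell them apart. Algorithm~\ref{alg:sweep} is a staggered discretization. It makes at most $4N$ calls, and its output is always within $R/2$ of its input.

\begin{algorithm}[ht]
\caption{$\mathrm{Sweep}(\x,s,N)$}\label{alg:sweep}
\begin{algorithmic}
\STATE $\alpha\leftarrow100/(\mu N)$, $\z_{-1}\leftarrow\x$, $\z_0\leftarrow\x$
\FOR{$n=0,\dots,2N-2$}
\STATE $\z_{n+1}\leftarrow\z_{n-1}+(-1)^n\alpha\,\g_s(\z_n;\omega_n)$
\STATE if $\|\z_{n+1}-\x\|>R/2$, abort and return $\x$
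\ENDFOR
\STATE return $\frac1N\sum_{j=0}^{N-1}\z_{2j}$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[One sweep]\label{prop:sweep}
Suppose Assumptions~\ref{as:noise} and~\ref{as:path} hold, $N\ge200\kappa$, and $\|\x-\gamma(s)\|\le R/4$. Let $\y=\mathrm{Sweep}(\x,s,N)$, let $\mathcal A$ be the event of an abort, and put $D^2=\|\x-\gamma(s)\|^2+10^4\sigma^2/(\mu^2N)$. Then
\[
\PP(\mathcal A)\le\frac{D^2}{200r^2},\qquad\E\big(\|\g_s(\y)\|^2\mathbf 1_{\mathcal A^c}\big)\le\frac{\mu^2D^2}{200}.
\]
\end{proposition}
\begin{proof}
Write $\HH=\HH_s$ and $\e_n=\z_n-\gamma(s)$. Let $\nu$ be the first index with $\|\z_\nu-\x\|>R/2$, with $\nu=\infty$ on $\mathcal A^c$. For $n<\nu$ we have $\z_n\in B_s$, so Lemma~\ref{lem:geom}(i) gives
\[
\g_s(\z_n;\omega_n)=\HH\e_n+\q_n+\xi_n,\qquad\|\q_n\|\le\eta\mu\|\e_n\|.
\]
Here $\q_n$ is determined by the history $\mathcal F_n$ up to $\z_n$, while $\E(\xi_n|\mathcal F_n)=0$ and $\E(\|\xi_n\|^2|\mathcal F_n)\le2\sigma^2$. Define
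\[
S_n=\|\e_{n-1}\|^2+\|\e_n\|^2,\qquad Q_n=S_n+(-1)^n\alpha\langle\e_{n-1},\HH\e_n\rangle .
\]
Since $\alpha L\le\frac12$, we have $\frac34S_n\le Q_n\le\frac54S_n$. By the symmetry of $\HH$, for $n<\nu$,
\begin{align*}
Q_{n+1}-Q_n&=\langle\e_{n+1}+\e_{n-1},\ \e_{n+1}-\e_{n-1}-(-1)^n\alpha\HH\e_n\rangle\\
&=2(-1)^n\alpha\langle\e_{n-1},\q_n+\xi_n\rangle+\alpha^2\langle\HH\e_n+\q_n+\xi_n,\ \q_n+\xi_n\rangle .
\end{align*}
Using $\alpha(L+\eta\mu)\le1$, we get
\[
\E(Q_{n+1}-Q_n|\mathcal F_n)\le2\alpha\eta\mu S_n+2\alpha^2\sigma^2\le3\alpha\eta\mu Q_n+2\alpha^2\sigma^2 .
\]
Now $(1+3\alpha\eta\mu)^{2N}\le e^{0.6}<2$. Hence, for $0\le n\le2N-1$,
\begin{equation}\label{eq:energy}
\E S_{n\wedge\nu}\le\tfrac43\E Q_{n\wedge\nu}\le\tfrac83\big(\tfrac52\|\e_0\|^2+4N\alpha^2\sigma^2\big)\le11D^2 .
\end{equation}
On $\mathcal A$ we have $\|\e_\nu\|>R/4$, so $\PP(\mathcal A)\le176D^2/R^2\le D^2/(200r^2)$.

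Let a bar denote the average over the indices $0,2,\dots,2N-2$. On $\mathcal A^c$ the steps with even $n$ telescope, and
\[
\g_s(\y)=\frac\mu{100}(\e_{2N-1}-\e_{-1})-\bar\q-\bar\xi+\big(\g_s(\y)-\HH\bar\e\big).
\]
The last term has norm at most $\eta\mu\|\bar\e\|$, because $\y\in B_s$. On $\mathcal A^c$, $\bar\xi$ equals the average of the martingale differences $\xi_{2j}\mathbf 1_{\{2j<\nu\}}$, whose $L^2$ norm is at most $\sqrt{2\sigma^2/N}\le\sqrt2\mu D/100$. By \eqref{eq:energy} and Minkowski's inequality,
\[
\Big(\E\big(\|\g_s(\y)\|^2\mathbf 1_{\mathcal A^c}\big)\Big)^{1/2}\le\Big(\frac{\sqrt{11}+1+\sqrt2}{100}+2\sqrt{11}\,\eta\Big)\mu D\le\frac{\mu D}{15}.\qedhere
\]
\end{proof}

We next repeat the sweep at $s=1$ with growing lengths. Given $\y_0$, the \emph{refinement} is
\begin{equation}\label{eq:refine}
\begin{gathered}
N_j=\Big\lceil200\kappa+4^j\frac{10^4\sigma^2}{\mu^2r^2}\Big\rceil,\qquad\tilde\y_j=\mathrm{Sweep}(\y_j,1,N_j),\\
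\y_{j+1}=\begin{cases}\tilde\y_j&\text{if }\|\tilde\y_j-\y_0\|\le2r,\\ \y_j&\text{otherwise.}\end{cases}
\end{gathered}
\end{equation}

\begin{proposition}[Local convergence]\label{prop:local}
Suppose Assumptions~\ref{as:noise} and~\ref{as:path} hold and
\begin{equation}\label{eq:good}
\|\y_0-\x^*\|\le r,\qquad\|\nabla f(\y_0)\|\le\mu r .
\end{equation}
Then $\|\y_j-\x^*\|\le3r$ and $\E\|\nabla f(\y_j)\|^2\le4^{-j}\mu^2r^2$ for all $j$, and $\y_j\to\x^*$ almost surely.
\end{proposition}
\begin{proof}
The first bound holds by construction. Thus Proposition~\ref{prop:sweep} applies conditionally on $\y_j$, with $D^2\le\|\y_j-\x^*\|^2+4^{-j}r^2\le10r^2$. If $\|\tilde\y_j-\y_0\|>2r$, then $\|\tilde\y_j-\x^*\|>r$, and so $\|\nabla f(\tilde\y_j)\|>(1-\eta)\mu r$ because $\tilde\y_j\in B_1$. By Markov's inequality, the sweep is aborted or discarded with probability at most $\frac1{20}(1+(1-\eta)^{-2})\le0.11$. In those cases $\y_{j+1}=\y_j$. Therefore
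\begin{align*}
\E(\|\nabla f(\y_{j+1})\|^2|\y_j)&\le0.11\|\nabla f(\y_j)\|^2+\frac{\mu^2}{200}\big(\|\y_j-\x^*\|^2+4^{-j}r^2\big)\\
&\le\frac18\|\nabla f(\y_j)\|^2+\frac{4^{-j}\mu^2r^2}{200},
\end{align*}
and the second bound follows by induction. It is summable in $j$, so $\nabla f(\y_j)\to0$ almost surely. Lemma~\ref{lem:geom}(i) then gives $\y_j\to\x^*$.
\end{proof}

\section{Stochastic algorithm with a distant initial point}\label{sec:far}
To reach a point satisfying \eqref{eq:good}, we increase $s$ from $0$ to $1$. There are two difficulties. The admissible increment depends on the unknown speed $v(s)$, and one wrong step may lead to another branch of $\{\g_s=0\}$ and hence to another saddle point. We handle both by testing each proposed step. Only the test needs a small error probability, since an unsuccessful sweep merely costs another trial.

\subsection{Residual test}
The test is a median of means \cite{NY}.

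\begin{lemma}\label{lem:test}
Under Assumption~\ref{as:noise}, for $a>0$ and $0<p'\le\frac12$, there is a procedure $\mathrm{Test}(\y,s,a,p')$ that makes $O(1+\log(1/p')/\Lambda(a))$ calls and is correct with probability at least $1-p'$. Here correct means that it accepts if $\|\g_s(\y)\|\le\frac58\mu a$ and rejects if $\|\g_s(\y)\|>\frac78\mu a$.
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

\subsection{Following the Newton path}
From now on $0<p\le\frac1{10}$. Algorithm~\ref{alg:main} is the complete method. It stores a fixed number of vectors. We call one pass through its loop a \emph{trial}.

\begin{algorithm}[ht]
\caption{Stochastic saddle search along the Newton path}\label{alg:main}
\begin{algorithmic}
\STATE $\x\leftarrow\x_0$, $s\leftarrow0$, $h\leftarrow1$, $K\leftarrow\lceil17\ell/r+200\log(4/p)\rceil$
\WHILE{$s<1$ and fewer than $K$ trials have been made}
\STATE $s'\leftarrow\min(1,s+h)$, $\y\leftarrow\mathrm{Sweep}(\x,s',N_0)$
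\IF{$\mathrm{Test}(\y,s',r,p/(4K))$ accepts}
\STATE $\x\leftarrow\y$, $s\leftarrow s'$, $h\leftarrow2h$
\ELSE
\STATE $h\leftarrow h/2$
\ENDIF
\ENDWHILE
\STATE run the refinement \eqref{eq:refine} from $\y_0=\x$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Reaching the target]\label{prop:follow}
Suppose Assumptions~\ref{as:noise} and~\ref{as:path} hold, and let $E$ be the event that the point $\y_0$ in Algorithm~\ref{alg:main} satisfies \eqref{eq:good}. Then $\PP(E)\ge1-p/2$. The expected number of trials is $O(T)$, and each trial makes $O(\kappa+\log(T/p)/\Lambda(R))$ calls.
\end{proposition}
\begin{proof}
The cost of a trial follows from \eqref{eq:refine}, Lemma~\ref{lem:test} and $\log(4K/p)=O(\log(T/p))$. Let $W$ be the event that all tests are correct, so that $\PP(W)\ge1-p/4$.

\emph{Step 1: accepted steps stay on the path.} We show that $\|\x-\gamma(s)\|\le r$ throughout the loop on $W$. This holds initially. Suppose it holds before an accepted trial. Then $\|\y-\gamma(s)\|\le R/2+r$ and $\|\g_{s'}(\y)\|\le\frac78\mu r$. We apply $\HH_s^{-1}$ to
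\[
(s'-s)\nabla f(\x_0)=\g_{s'}(\y)-\big(\nabla f(\y)-\nabla f(\gamma(s))\big)
\]
and use Lemma~\ref{lem:geom}(i) to obtain
\begin{equation}\label{eq:short}
(s'-s)v(s)\le r+(1+\eta)(R/2+r)\le\tfrac34R .
\end{equation}
By Lemma~\ref{lem:geom}(iii), $\gamma(s')\in B_s$. Part (i) then gives $\|\y-\gamma(s')\|\le\frac78r/(1-\eta)\le r$, as required. In particular, $E$ occurs if $W$ occurs and the loop reaches $s=1$.

\emph{Step 2: short steps usually succeed.} Put $\bar v=\max(v,r)$ and $\Phi=\log_2(h\bar v(s)/r)$. Suppose a trial starts with $\|\x-\gamma(s)\|\le r$ and $\Phi\le1$. Lemma~\ref{lem:geom}(iii) gives $\|\x-\gamma(s')\|\le3.01r$, so Proposition~\ref{prop:sweep} applies with $D^2\le11r^2$. Conditionally on the past,
\[
\PP\big(\|\g_{s'}(\y)\|>\tfrac58\mu r\big)\le\frac{11}{200}\Big(1+\frac{64}{25}\Big)\le\frac15 .
\]
Let $Y_i=1$ if trial $i$ takes place, starts in this way, and has $\|\g_{s'}(\y)\|>\frac58\mu r$. Let $Y_i=0$ otherwise. The Azuma--Hoeffding inequality yields
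\begin{equation}\label{eq:azuma}
\PP(Y_1+\dots+Y_j\ge j/4)\le e^{-j/200}.
\end{equation}

\emph{Step 3: counting the trials.} Fix an integer $j$ with $17\ell/r\le j\le K$. Suppose that $W$ occurs and that $s<1$ after $j$ trials. Among these trials, let $n_1$ be the number that start with $\Phi>-1$ and are accepted. Let $n_2$ be the number that start with $\Phi\le1$ and are rejected. By Step 1 and the correctness of the tests, $n_2\le Y_1+\dots+Y_j$.

A rejection lowers $\Phi$ by $1$. An acceptance raises it by an amount in $[0.99,1.01]$, by \eqref{eq:short} and Lemma~\ref{lem:geom}(ii). Thus the $n_1+n_2$ trials just described increase $|\Phi|$ by at most $1.01$ each, and every other trial decreases it by at least $0.99$. If $\Phi_0\ge0$ is the initial value, it follows that
\begin{equation}\label{eq:count}
0.99j\le\Phi_0+2n_1+2n_2 .
\end{equation}

To bound $\Phi_0$, cut the path into $\lceil T\rceil$ arcs of length at most $R$. Lemma~\ref{lem:geom}(ii) and $\min v\le\ell$ give $\bar v(0)\le(1+\eta)^{\lceil T\rceil}\ell$, so $\Phi_0\le2\ell/r$.

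To bound $n_1$, note that $h$ is a power of two, so an accepted trial with $s'<1$ has $s'-s=h\le\frac12$. If also $\Phi>-1$, then $\bar v(s)>r$, and therefore $hv(s)>r/2$. By \eqref{eq:short} and Lemma~\ref{lem:geom}(iii), this trial covers an arc of length at least $r/3$. Hence $n_1\le3\ell/r$.

Now \eqref{eq:count} gives $2n_2\ge(0.99-\frac8{17})j\ge j/2$. By \eqref{eq:azuma},
\[
\PP(W\text{ occurs and }s<1\text{ after }j\text{ trials})\le e^{-j/200}.
\]
Taking $j=K$ shows that $\PP(E)\ge1-p/2$. Summing over $j$ bounds the expected number of trials by $\lceil17\ell/r\rceil+201+pK/4=O(T)$.
\end{proof}

\subsection{Convergence of the stochastic saddle-search algorithm}
Let $\x(n)$ be the current point of Algorithm~\ref{alg:main} after $n$ oracle calls. This is $\x$ during the loop and the latest $\y_j$ afterwards.

For a tolerance $0<\epsilon\le R/10$, we also define a \emph{terminating version}. Let $J_\epsilon$ be the least $j\ge0$ with $2^{-j}r\le\epsilon/4$, and let $I=\lceil\log_2(4/p)\rceil$. After the loop, make up to $I$ attempts. Each attempt runs $J_\epsilon$ refinement steps afresh from $\y_0$ and then applies $\mathrm{Test}(\y_{J_\epsilon},1,\epsilon,p/(4I))$. The output $\hat\x$ is the first accepted point, or $\y_0$ if none is accepted. The preceding propositions now give the main theorem.

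\begin{theorem}[Nonlocal high-probability convergence]\label{thm:main}
Suppose Assumptions~\ref{as:noise} and~\ref{as:path} hold, and let $0<p\le\frac1{10}$.
\begin{enumerate}
\item[(a)] The event $E$ has probability at least $1-p$, and $\x(n)\to\x^*$ almost surely on $E$. For all $n\ge n_0:=C(T+\log(1/p))(\kappa+\log(T/p)/\Lambda(R))$,
\[
\E\big(\|\nabla f(\x(n))\|^2+\mu^2\|\x(n)-\x^*\|^2\,\big|\,E\big)\le\mu^2R^2e^{-cn/\kappa}+\frac{C\sigma^2}n .
\]
\item[(b)] For $0<\epsilon\le R/10$, the terminating version makes at most $C\NN_*(\epsilon,p)$ calls in expectation, with $\NN_*$ as in \eqref{eq:rate}. With probability at least $1-p$, its output satisfies $\|\hat\x-\x^*\|\le\epsilon$ and $\|\nabla f(\hat\x)\|\le\mu\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The event $E$ is determined before the refinement starts, so Proposition~\ref{prop:local} applies conditionally on it. Together with Proposition~\ref{prop:follow}, this proves the first sentence. Choose the constant in $n_0$ so that $K$ trials make at most $n_0/2$ calls. For $n\ge n_0$, let $J$ be the largest integer with $4\sum_{j<J}N_j\le n/2$. Then $\x(n)=\y_j$ for some random $j\ge J$. By Lemma~\ref{lem:geom}(i), the conditional expectation in (a) is at most
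\[
\big(1+(1-\eta)^{-2}\big)\sum_{j\ge J}4^{-j}\mu^2r^2\le4^{-(J+1)}\mu^2R^2 .
\]
The maximality of $J$ gives $n\le C\kappa(J+1)+C4^J\sigma^2/(\mu R)^2$. Thus either $J+1\ge n/(2C\kappa)$ or $4^{-J}\mu^2R^2\le2C\sigma^2/n$, and the bound follows in both cases.

(b) With probability at least $1-3p/4$, the event $E$ occurs and the tests of all attempts are correct. An accepted point then lies in $B_1$ and has $\|\nabla f\|\le\frac78\mu\epsilon$, so it is within $\epsilon$ of $\x^*$. Given $E$ and the earlier attempts, an attempt has $\|\nabla f(\y_{J_\epsilon})\|>\frac58\mu\epsilon$ with probability at most $\frac4{25}<\frac12$, by Proposition~\ref{prop:local}. The total failure probability is therefore at most $3p/4+2^{-I}\le p$. Similarly, the expected number of attempts is at most $\sum_{i<I}(2^{-i}+p)=O(1)$. One attempt makes
\[
O\Big(\kappa\log\frac R\epsilon+\frac{\sigma^2}{\mu^2\epsilon^2}+\frac{\log(1/p)}{\Lambda(\epsilon)}\Big)
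\]
calls, and the third term dominates the second. It remains to add the expected cost of the loop from Proposition~\ref{prop:follow}.
\end{proof}

By Remark~\ref{rem:contains}, Theorem~\ref{thm:main} applies whenever \cite[Theorem~4.20]{SZD} does. It needs no stochastic Hessian and no gap between negative eigenvalues, and it allows any initial point attracted to $\x^*$ by the Newton flow. Its rate counts every oracle call. For the squared gradient, the estimate of \cite{SZD} gives a coefficient of $1/n$ that is at least $8\kappa^2(G^2+\sigma^2)$, where $G$ bounds the gradient near $\x^*$. Here the coefficient is $C\sigma^2$. Finally, the failure bound in \cite{SZD} requires an initial step size of order $p$, whereas the cost in (b) is logarithmic in $1/p$.

Noise can expel a single trajectory from the basin of attraction \cite[Remark~4.21]{SZD}. Because $n_0$ grows so slowly with $1/p$, restarts remove the exceptional event and preserve the rate.

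\begin{corollary}[Almost sure convergence]\label{cor:as}
Suppose Assumptions~\ref{as:noise} and~\ref{as:path} hold. For $i=2,3,\dots$, run Algorithm~\ref{alg:main} from $\x_0$ with $p=4^{-i}$ for $2^i$ calls. Let $\tilde\x(n)$ be the final point of the last run completed within $n$ calls in total. Then $\tilde\x(n)\to\x^*$ with probability one, and
\[
\limsup_{n\to\infty}n\,\E\|\tilde\x(n)-\x^*\|^2\le C\sigma^2/\mu^2 .
\]
\end{corollary}
\begin{proof}
In this proof $O(\cdot)$ may depend on the problem constants. For run $i$ we have $n_0=O(i^2)$, and the current point is always within $\ell+KR/2+2r=O(i)$ of $\x^*$. For large $i$, the mean squared error of run $i$ is therefore at most
\[
R^2e^{-c2^i/\kappa}+C\sigma^22^{-i}/\mu^2+O(i^24^{-i}).
\]
This is summable, which gives almost sure convergence. The last completed run has $2^i>n/4$, which gives the rate.
\end{proof}

\section{Worst-case landscapes and optimality}\label{sec:lower}
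Fix $\mu,L,R,\ell,\sigma$, and let $0<\epsilon\le R/10$ and $0<p\le\frac1{10}$. An \emph{instance} is a function, an initial point and an oracle, in any dimension, that satisfy Assumptions~\ref{as:noise} and~\ref{as:path} with these constants. Consider all randomized algorithms that, on every instance, stop and return a point within $\epsilon$ of the target with probability at least $1-p$. Let $\NN(\epsilon,p)$ be the infimum, over these algorithms, of the worst-case expected number of calls. We assume $\kappa\ge\kappa_0:=400^2$. In all the examples below, $\x_0=0$ and the Hessian at the target is indefinite.

Fix a smooth nondecreasing function $\theta$ with $\theta=0$ on $(-\infty,\frac14]$, $\theta=1$ on $[\frac34,\infty)$ and $\theta'\le3$. Put $\theta_i(t)=\theta(t-i+1)$.

We will rescale the examples as follows. Suppose that $F$ has a Newton path of length at most $\ell_0$, along which the Hessian eigenvalues have moduli in $[\mu_0,\kappa\mu_0]$. Suppose also that $\|\nabla^3F\|\le M_0$ within distance $1$ of the path. Then
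\begin{equation}\label{eq:scale}
f(\x)=\frac{\mu\lambda^2}{\mu_0}F(\x/\lambda),\qquad\lambda=R\max\Big(1,\frac{M_0}{\eta\mu_0}\Big),
\end{equation}
satisfies Assumption~\ref{as:path} provided that $\lambda\ell_0\le\ell$.

\subsection{A winding ridge}
Computing the parity of $m$ noisy bits takes order $m\log m$ queries \cite{feige}. We need a version of this fact for gradient noise of bounded variance.

\begin{lemma}\label{lem:bits}
Let $f_\beta$, $\beta\in\{0,1\}^m$, satisfy Assumption~\ref{as:path} with $\x_0=0$. Suppose that, at each $\x$, the gradient $\nabla f_\beta(\x)$ depends only on one bit $\beta_{i(\x)}$, and that its two values differ by at most $\mu a$. Suppose that the targets of $f_\beta$ and $f_{\beta'}$ are more than $2\epsilon$ apart whenever $\beta$ and $\beta'$ have different parity. Then
\[
\NN(\epsilon,p)\ge\frac{m\log(m/p)}{15\Lambda(a)} .
\]
\end{lemma}
\begin{proof}
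Let $\g^0,\g^1$ be the two values at $\x$. Put $\Delta=\|\g^1-\g^0\|$ and $A=(\sigma^2+\Delta^2/4)^{1/2}$. If $\Delta=0$, the oracle returns the exact gradient. Otherwise it returns
\[
\frac{\g^0+\g^1}2+\chi A\frac{\g^1-\g^0}\Delta,\qquad\chi\in\{-1,1\},\qquad\E\chi=(2\beta_{i(\x)}-1)\frac\Delta{2A}.
\]
This is unbiased with variance $\sigma^2$. The two possible laws have chi-square divergence $\Delta^2/\sigma^2$. Their Kullback--Leibler divergence, in either order, is thus at most $\log(1+\Delta^2/\sigma^2)\le\Lambda(a)$.

Draw $\beta$ uniformly, and run an admissible algorithm with a finite expected number $\bar n$ of calls. The likelihood of a transcript factors over the bits, so the bits are independent given the final transcript and the algorithm's random seed. Let $Z_i$ be the posterior log-odds of $\beta_i=1$, and let $\pi_i\le\frac12$ be the posterior probability of the less likely value of $\beta_i$. Each call adds to $\sum_i(2\beta_i-1)Z_i$ a bounded term whose mean, given $\beta$ and the past, is at most $\Lambda(a)$. Optional stopping, followed by conditioning on the transcript, gives
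\begin{equation}\label{eq:wald}
\bar n\Lambda(a)\ge\E\sum_i(2\beta_i-1)Z_i=\E\sum_i\psi(\pi_i),\qquad\psi(t)=(1-2t)\log\frac{1-t}t .
\end{equation}

The parity of a target nearest to the output equals that of $\beta$ with probability at least $1-p$. On the other hand, any guess of the parity has posterior error at least $\frac12(1-\prod_i(1-2\pi_i))\ge\frac12(1-e^{-2\sum_i\pi_i})$. By Markov's inequality, with probability at least $\frac12$ we have $1-e^{-2\sum_i\pi_i}\le4p$, and hence $\sum_i\pi_i\le3p$. The function $\psi$ is nonnegative, decreasing and convex on $(0,\frac12]$. Since $m/p\ge10$, Jensen's inequality and \eqref{eq:wald} give
\[
\bar n\Lambda(a)\ge\frac m2\psi\Big(\frac{3p}m\Big)\ge\frac m5\log\frac{7m}{30p}\ge\frac m{15}\log\frac mp .\qedhere
\]
\end{proof}

\begin{proposition}[Cost of noise]\label{prop:noise}
Already for index-1 saddle points in $\RR^2$,
\[
\NN(\epsilon,p)\ge c\Big(\frac{T\log(T/p)}{\Lambda(R)}+\frac{\log(1/p)}{\Lambda(\epsilon)}\Big).
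\]
\end{proposition}
\begin{proof}
For the second term, apply Lemma~\ref{lem:bits} with $m=1$, $a=3\epsilon$ and $f_\beta=\frac\mu2((x_1-3\epsilon\beta)^2-x_2^2)$. Since $\Lambda(\epsilon)\le\Lambda(R)$, this also gives the first term when $T$ is bounded by an absolute constant. For larger $T$, consider
\[
F_\beta(t,z)=\tfrac12(t-m)^2+\cos\big(z-\phi_\beta(t)\big),\qquad\phi_\beta=2\pi\sum_{i=1}^m\beta_i\theta_i .
\]
On the ridge $z=\phi_\beta(t)$, $0\le t\le m$, we have
\[
\nabla F_\beta=\begin{pmatrix}t-m\\0\end{pmatrix},\qquad
\nabla^2F_\beta=\begin{pmatrix}1-(\phi_\beta')^2&\phi_\beta'\\ \phi_\beta'&-1\end{pmatrix}.
\]
So the ridge is the Newton path from the origin. It has length at most $8m$ and ends at $(m,2\pi\sum_i\beta_i)$. The Hessian has determinant $-1$ and norm at most $2+36\pi^2<400$. Its index is therefore $1$, and its eigenvalue moduli lie in $[\frac1{400},400]$. The third derivatives of $F_\beta$ are bounded by an absolute constant. Hence \eqref{eq:scale} applies with $\lambda=CR$ and $m=\lfloor\ell/(8\lambda)\rfloor\ge cT$.

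For $i-1\le t\le i$, we have $\phi_\beta(t)\equiv2\pi\beta_i\theta_i(t)$ modulo $2\pi$, so $\nabla F_\beta$ depends only on $\beta_i$. For $t\notin[0,m]$ it is independent of $\beta$. After rescaling, its two values differ by at most $C\mu R$, and targets of different parity are at least $2\pi R$ apart. Lemma~\ref{lem:bits} with $a=CR$ gives the first term.
\end{proof}

\subsection{An ill-conditioned chain}
The next lemma turns a chain structure into a lower bound for randomized algorithms. It combines the random rotations of \cite{carmon} with a rarely informative oracle, as in \cite{arjevani}, and it holds for every $\sigma>0$.

\begin{lemma}\label{lem:hide}
Let a smooth function $F$ satisfy Assumption~\ref{as:path} with initial point $0$ and target $\z^*$. Let $\{0\}=V_0\subset\dots\subset V_n$ be coordinate subspaces with $\nabla F(V_j)\subset V_{j+1}$ for $j<n$ and $\operatorname{dist}(\z^*,V_n)\ge2\epsilon$. Then $\NN(\epsilon,p)\ge(n+1)/2$.
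\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

The first example below is a standard quadratic chain \cite{NY}. The second links linear blocks through weak nonlinear couplings, an idea used for nonconvex minimization in \cite{zhou}; see also \cite{zhang}.

\begin{proposition}[Cost of conditioning]\label{prop:cond}
We have $\NN(\epsilon,p)\ge c\kappa(T+\log(R/\epsilon))$.
\end{proposition}
\begin{proof}
Let $\mathbf S$ denote the shift matrix, with ones just below the diagonal. Put $n=\lfloor\frac\kappa4\log\frac R{3\epsilon}\rfloor$ and $\tau=1-2/\kappa\ge e^{-4/\kappa}$. Let $\uu^*$ be the positive multiple of $(1,\tau,\dots,\tau^{2n-1})$ with norm $R$, and define
\[
F(\uu,\vv)=\tfrac L2\langle\vv,(\mathbf I-\tau\mathbf S)(\uu-\uu^*)\rangle .
\]
The Hessian is constant, with eigenvalue moduli in $[\mu,L]$. The Newton path is the segment from $0$ to $(\uu^*,0)$. Let $V_j$ be spanned by the first $j$ coordinates of $\uu$ and of $\vv$. Only the first entry of $(\mathbf I-\tau\mathbf S)\uu^*$ is nonzero, so $\nabla F(V_j)\subset V_{j+1}$. The distance from the target to $V_n$ is at least $R\tau^n/\sqrt2\ge2\epsilon$. Lemma~\ref{lem:hide} gives $\NN\ge\frac\kappa{16}\log(R/\epsilon)$. This also proves the proposition when $T$ is bounded by an absolute constant.

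For larger $T$, let $J=\lfloor\kappa/126\rfloor$ and $\A=3J(\mathbf I-\mathbf S)$ on $\RR^{3J}$. Then $\|\A\|\le6J$, and $\A^{-1}=\frac1{3J}\sum_{j<3J}\mathbf S^j$ has norm at most $1$. Let $\bb$ have its first $J$ entries equal to $1/\sqrt J$, and let $\w$ have its last $J$ entries equal to $3/\sqrt J$, with all other entries zero. The last $J$ entries of $\A^{-1}\bb$ equal $1/(3\sqrt J)$, so $\w^\top\A^{-1}\bb=1$. For $t\in\RR$ and $\uu_i,\vv_i\in\RR^{3J}$, define
\[
F=\tfrac12(t-m)^2+\sum_{i=1}^m\big\langle\vv_i,\ \A\uu_i-\theta_i(t)\,\theta(\w^\top\uu_{i-1})\,\bb\big\rangle,
\]
where $\w^\top\uu_0$ is read as $1$.

\emph{The path.} Consider the curve $\uu_i=\theta_i(t)\A^{-1}\bb$, $\vv_i=0$, for $0\le t\le m$. On it, $\w^\top\uu_{i-1}=1$ whenever $t\ge i-1$. Hence the only nonzero component of $\nabla F$ is $\partial_tF=t-m$. The curve is thus the Newton path, and its length is at most $2m$.

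\emph{The derivatives.} Since $\theta'(1)=0$, the Hessian on the path, in the variables $(t,\uu,\vv)$, is
\[
\HH=\begin{pmatrix}1&0&-\mathbf a^\top\\0&0&\hat\A^\top\\-\mathbf a&\hat\A&0\end{pmatrix},\qquad\hat\A=\operatorname{diag}(\A,\dots,\A),\quad\mathbf a=(\theta_i'(t)\bb)_{i=1}^m .
\]
We have $\|\mathbf a\|\le3$, so $\|\HH\|\le9J\le\kappa/14$. If $\HH(\dot t,\dot\uu,\dot\vv)$ is a unit vector, then the second, first and third rows give in turn $\|\dot\vv\|\le1$, $|\dot t|\le4$ and $\|\dot\uu\|\le13$. Thus $\|\HH^{-1}\|\le14$. Within distance $1$ of the path we have $|\bb^\top\vv_i|\le1$. There, the third derivative of the $i$th summand in the direction $(\dot t,\dot\uu,\dot\vv)$ has modulus at most
\[
C\big(\mathbf 1_{\{i-1<t<i\}}|\dot t|^3+\|\dot\uu_{i-1}\|^3+\|\dot\vv_i\|^3\big),
\]
where $\dot\uu_0=0$. Summing over $i$ gives $\|\nabla^3F\|\le C$. Hence \eqref{eq:scale} applies with $\mu_0=\frac1{14}$, $\lambda=CR$ and $m=\lfloor\ell/(2\lambda)\rfloor\ge cT$.

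\emph{The subspaces.} Let $W_{i,l}$ be spanned by $t$, all blocks before the $i$th, and the first $l$ coordinates of $\uu_i$ and of $\vv_i$. For $J\le l<2J$, we have $\w^\top\uu_i=0$ on $W_{i,l}$, so the gradient vanishes in all later blocks. As $\A$ is bidiagonal, $\nabla F(W_{i,l})\subset W_{i,l+1}$. Moreover, $W_{i,2J}\subset W_{i+1,J}$ and $\nabla F(0)\in W_{1,J}$. We may therefore take $V_1,\dots,V_{mJ}$ to be the spaces $W_{i,l}$, $J\le l<2J$, in lexicographic order. At the target, the last $J$ entries of $\uu_m$ have norm $\frac13$, which becomes $\lambda/3\ge2\epsilon$ after rescaling. Lemma~\ref{lem:hide} gives $\NN\ge mJ/2\ge c\kappa T$.
\end{proof}

Theorem~\ref{thm:main}(b) and Propositions~\ref{prop:noise} and~\ref{prop:cond} together prove the following.

\begin{theorem}[Optimal complexity]\label{thm:opt}
There are absolute constants $c,C>0$ such that, for all $\kappa\ge\kappa_0$, $T\ge1$, $\sigma>0$, $0<\epsilon\le R/10$ and $0<p\le\frac1{10}$,
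\[
c\,\NN_*(\epsilon,p)\le\NN(\epsilon,p)\le C\,\NN_*(\epsilon,p).
\]
The upper bound holds for every $\kappa\ge1$ and is attained by the terminating version of Algorithm~\ref{alg:main}.
\end{theorem}

\begin{remark}
For $\sigma\ge\mu R$, the complexity is of order
\[
\kappa T+\kappa\log\frac R\epsilon+\frac{\sigma^2}{\mu^2R^2}\,T\log\frac Tp+\frac{\sigma^2}{\mu^2\epsilon^2}\log\frac1p .
\]
The four terms are the costs of moving along the path, converging at its end, staying on the correct branch, and averaging out the noise at the target.
\end{remark}

\section{Conclusion and discussion}\label{sec:conclusion}
Stochastic gradients alone suffice to reach a nondegenerate saddle point from anywhere in its Newton basin. The convergence holds with high probability at the rate $O(1/n)$ in the total number of samples (Theorem~\ref{thm:main}), and with probability one after restarts (Corollary~\ref{cor:as}). The expected cost of reaching a given accuracy and confidence is optimal up to an absolute constant (Theorem~\ref{thm:opt}).

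These results concern a new algorithm and do not sharpen the analysis of the reflected iteration in \cite{SZD}. The index of the target is that of $\nabla^2f(\x_0)$, so a search that starts next to a minimum still needs another method to enter a region of the desired index. The algorithm requires bounds on the problem constants. Our numerical constants are large, having been chosen to keep the proofs short, and we have not tested the method numerically.

The lower bounds concern the specified target, and finding some other saddle point can be much cheaper. The terms involving $\kappa$ use landscapes of large dimension and index, so they do not exclude a better dependence on $\kappa$ when either is fixed. It would be interesting to know the cost of following a noisy path through a point where the Hessian is singular and the index changes.

\section*{Appendix: Deferred proofs}

\subsection*{Proposition~\ref{prop:basin}}
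\begin{proof}
By the inverse function theorem, a continuous solution of \eqref{eq:path} along which the Hessian is nonsingular is $C^1$.

(a) Let $\e=\x-\x^*$ along the Newton flow. While $\|\e\|\le\rho$, Taylor's formula gives $\|\nabla f(\x)-\nabla^2f(\x)\e\|\le M\|\e\|^2/2$, so
\[
\|\dot\e+\e\|\le\frac{M\|\e\|^2}{2\mu}\le\frac{\|\e\|}2 .
\]
Thus the flow exists for all $t\ge0$ and $\|\e(t)\|\le e^{-t/2}\|\e(0)\|$. Its length is at most $\frac32\int_0^\infty\|\e\|\,dt\le3\rho$. Each $B_s$ lies in the ball of radius $\delta$ about $\x^*$, and $MR\le\eta\mu$.

(b) Hadamard's theorem states that a $C^1$ map of $\RR^d$ to itself with uniformly bounded inverse Jacobian is a diffeomorphism. Applied to $\nabla f$, it shows that \eqref{eq:path} defines a path. Its speed is at most $\|\nabla f(\x_0)\|/\mu$.

(c) The path is compact and the Hessian is nonsingular along it. This provides $\mu$ and $L$. The uniform continuity of $\nabla^2f$ near the path provides $R$, and a $C^1$ path has finite length.
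\end{proof}

\subsection*{Lemma~\ref{lem:test}}
\begin{proof}
Put $u=\mu^2a^2/(64\sigma^2)$ and $b=\lceil32/u\rceil$. Let $m$ be the least odd integer with $m\ge2\log(1/p')/\log(bu/8)$. Form $m$ independent means of $b$ samples $\g_s(\y;\omega)$ each. Accept if more than half of the means have norm at most $\frac34\mu a$.

By Chebyshev's inequality, a mean is farther than $\mu a/8$ from $\g_s(\y)$ with probability at most $2/(bu)$. The test can be incorrect only if this happens to more than half of the means. That event has probability at most $2^m(2/(bu))^{m/2}=(8/(bu))^{m/2}\le p'$.

The test makes $2mb$ calls. If $u\le32$, then $b\le64/u\le64/\log(1+u)$, and $m=O(\log(1/p'))$ because $bu/8\ge4$. If $u>32$, then $b=1$ and $\log(u/8)\ge\frac13\log(1+u)$. In both cases the claimed cost follows from $\log(1+u)\ge\Lambda(a)/64$.
\end{proof}

\subsection*{Lemma~\ref{lem:hide}}
\begin{proof}
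Let $F$ be defined on $\RR^{d_0}$, and put $\tilde F(\z)=F(\z)-\frac\mu2\|\z\|^2$ and $\varrho=\ell+3R$. Let $\zeta:\RR^d\to[0,1]$ be a smooth radial cutoff that equals $1$ for $\|\x\|\le\ell+2R$ and $0$ for $\|\x\|\ge\varrho$, with $\|\nabla\zeta\|\le2/R$. For a $d\times d_0$ matrix $\U$ with orthonormal columns, define
\[
f_\U(\x)=\tfrac\mu2\|\x\|^2+\zeta(\x)\tilde F(\U^\top\x).
\]
Where $\zeta=1$, this is the orthogonal sum of $F$ and $\frac\mu2\|\cdot\|^2$. It therefore satisfies Assumption~\ref{as:path} with target $\U\z^*$. Its gradient is $\Gamma(\x,\U^\top\x)$, where
\[
\Gamma(\x,\z)=\mu\x+\tilde F(\z)\nabla\zeta(\x)+\zeta(\x)\U\nabla\tilde F(\z).
\]
Let $[\z]$ be obtained from $\z$ by setting to zero all entries of modulus at most $\vartheta$. With $q=1/(8(n+1))$ and a fresh Bernoulli$(q)$ variable $\chi$, the oracle returns
\[
\Gamma(\x,[\U^\top\x])+\frac\chi q\Big(\Gamma(\x,\U^\top\x)-\Gamma(\x,[\U^\top\x])\Big).
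\]
This is unbiased. The difference in parentheses vanishes for $\|\x\|>\varrho$. Otherwise its norm is at most $C_F\vartheta$, where $C_F$ is independent of $d$ and $\U$. We fix $\vartheta>0$ so small that the variance is at most $\sigma^2$ and $\vartheta\sqrt{d_0}<\epsilon$.

Draw $\U$ uniformly and cut the algorithm off after $n$ calls, adding dummy calls if it stops earlier. Denote its queries by $\x^0,\dots,\x^{n-1}$ and its output by $\x^n$, with $\x^n=0$ if it has not stopped. Consider an auxiliary run with the same random seed in which query $j$ is answered by $\Gamma(\x^j,P_j[\U^\top\x^j])$, where $P_j$ is the orthogonal projection onto $V_j$.

We have $\nabla\tilde F(V_j)\subset V_{j+1}$. By induction, $\x^j$ in the auxiliary run depends only on the seed and on the columns of $\U$ that correspond to $V_j$. Given these, each other column $\uu$ is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. Chebyshev's inequality gives
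\[
\PP\big(\|\x^j\|\le\varrho,\ |\uu^\top\x^j|>\vartheta\big)\le\frac{\varrho^2}{\vartheta^2(d-d_0)} .
\]
Choose $d$ so large that, by a union bound, the following has probability at least $\frac78$: for every $j\le n$, either $\|\x^j\|>\varrho$ or $[\U^\top\x^j]\in V_j$.

With probability at least $\frac34$, this holds and all $n$ Bernoulli variables vanish. The true run then coincides with the auxiliary one. Its output either has $\|\x^n\|>\varrho\ge\|\z^*\|+3R$, or satisfies
\[
\|\x^n-\U\z^*\|\ge\|\U^\top\x^n-\z^*\|\ge2\epsilon-\vartheta\sqrt{d_0}>\epsilon .
\]
Thus, for some $\U$, the algorithm succeeds within $n$ calls with probability at most $\frac14$. It succeeds overall with probability at least $\frac9{10}$, so it makes at least $n+1$ calls with probability greater than $\frac12$.
\end{proof}

\end{document}
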